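# Asynchronous Resolution with an Unknown Number of Agents Is Not Recursively Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of resolving asynchronous distributed knowledge of Balbiani, van Ditmarsch and Lerouvillois, groups of agents pool everything they know, unnoticed by the others. The truth of a formula then depends on agents that it does not mention. For each fixed finite set of agents, validity (at the empty history) is decidable. We prove that the formulas valid for *every* finite set of agents form a $\Pi^0_1$-complete set, so they have no recursive axiomatization and no computable cutoff. This already holds for basic epistemic formulas with one atom and modal depth eight, and also for truth in the two-world model in which one agent knows one fact. With countably infinitely many agents meeting in finite groups, the theory of that model in the language of distributed knowledge is recursively equivalent to true arithmetic. Validity in the full language with resolution is then $\Pi^1_1$-complete. All results also hold when agents communicate only in pairs.

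## 1 Introduction

Ada ($a$) and Ben ($b$) meet and share all they know. Afterwards Ben still does not know $p$. Does Ada know that he does not? If they are the only agents, she does. If there is a third agent and no clock, she may not, since Ben could have met that agent in the meantime. So $R_{ab}(\neg K_bp\to K_a\neg K_bp)$ is valid for two agents and invalid for three, although it mentions only two. Call the agents that a formula does not mention *bystanders*. Even bystanders who initially know nothing matter. One who spoke to Ben earlier may still pass on Ben's outdated information, and Ada has to allow for that.

Distributed algorithms are meant to work for any number of processes. The principles of asynchronous knowledge on which one can always rely are therefore those that hold whatever the number of bystanders. In standard epistemic logic, and for synchronous resolution, bystanders do not affect validity. We show that for asynchronous resolution these principles cannot be recursively axiomatized.

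**Resolution and gossip.** Synchronous resolution is due to Ågotnes and Wáng [1]. Balbiani, van Ditmarsch and Lerouvillois [5] define the asynchronous version for a fixed finite set of agents and axiomatize it with an infinitary rule. They ask whether satisfiability is decidable and whether a finitary axiomatization can be ruled out. For a fixed number of agents, many logics of gossip are decidable and axiomatizable, including asynchronous ones [8]; see also [4].

**Unboundedly many agents.** Verification for all system sizes is undecidable in general, because processes can be programmed to simulate a machine [3]. It is decidable for linear-time properties of identical finite-state processes with rendezvous [10], and some multi-agent systems admit cutoffs for epistemic specifications [18]. Static logics with infinitely many agents or relations can remain decidable [2, 14].

**Undecidability.** Familiar sources of undecidability in epistemic logic are time with perfect recall and common knowledge [15], iterated updates [20], and quantified announcements [9]. For processes that know their causal past, the existence of distributed strategies is undecidable [11]. Our first result needs no protocol and no modality other than individual knowledge.

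**Results.** We prove the following, both for arbitrary finite groups and for pairwise calls.

1. Validity for every finite set of agents is $\Pi^0_1$-complete. So is truth, for every finite set of agents, in the two-world model or in the full-information gossip model. Hardness holds for basic epistemic formulas with one atom and modal depth eight (Theorem 10).
2. With countably infinitely many agents, the theory of the two-world model in the language of distributed knowledge is recursively equivalent to true arithmetic (Theorem 16).
3. With countably infinitely many agents, validity in the language of [5] is $\Pi^1_1$-complete (Theorem 17).

For one fixed finite set of agents, which is the literal setting of [5], satisfiability is decidable (Proposition 2). The negative answers arise when that set is left open. The method is to store finite relational structures in the causal order of a history, using outdated information held by bystanders.

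**Overview of content.** Section 2 gives the semantics. Section 3 shows how a history stores a structure. Section 4 treats an unknown finite number of agents, and Section 5 infinitely many. Section 6 lists open questions.

## 2 Resolution with an arbitrary set of agents

Agents are natural numbers, and $A$ is either a finite non-empty set of agents or $\mathbb N$. A *group* is a finite subset of $A$. For finite $A$ the definitions below are those of [5].

The language $\mathcal L_{DR}$ is given by $\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_B\varphi\mid R_B\varphi$, where $B$ is a group. We write $K_a$ for $D_{\{a\}}$. The fragment without $R_B$ is $\mathcal L_D$, and the fragment with only the modalities $K_a$ is $\mathcal L_K$. A model has a set of worlds, a valuation, and equivalence relations $\sim_a$ for $a\in A$. We put ${\sim_B}=\bigcap_{b\in B}\sim_b$.

A *history* is a finite sequence of groups. It is *$B$-free* if no member of $B$ occurs in it. Put $\mathsf{see}_B(\epsilon)=B$. Let $\mathsf{see}_B(G.C)$ be $\mathsf{see}_{B\cup C}(G)$ if $B\cap C\neq\emptyset$, and $\mathsf{see}_B(G)$ otherwise. The relations $\approx_a$ are the least equivalence relations such that

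- $G.C\approx_aG$ if $a\notin C$;
- $G.C\approx_aH.C$ if $a\in C$ and $G\approx_cH$ for all $c\in C$.

Let ${\approx_B}=\bigcap_{b\in B}\approx_b$. Atoms depend only on the world, the Boolean clauses are as usual, and

$$
\begin{array}{lcl}
M,w,G\models D_B\varphi&\text{iff}&M,v,H\models\varphi\text{ whenever }w\sim_{\mathsf{see}_B(G)}v\text{ and }G\approx_BH,\\
M,w,G\models R_B\varphi&\text{iff}&M,w,G.B\models\varphi.
\end{array}
$$

Truth at a world, satisfiability and validity refer to the empty history $\epsilon$. This is the notion of validity axiomatized in [5]. When a formula is considered for $A$, its agents are assumed to belong to $A$.

A *call* is a two-element group. In the *call semantics*, only calls are allowed in histories and in the modalities $R_B$. All histories that we construct consist of calls, so each proof covers both semantics.

**Views.** We use standard notions from trace theory [7]. The positions of a history are its *events*. The *causal order* is generated by putting an event below every later event with which it shares an agent. Write $G\equiv H$ if $H$ arises from $G$ by swapping adjacent disjoint groups. A downward closed set $V$ of events of $H$ is itself a history, and $H\equiv V.U$ for some $U$. We then say that $H$ *extends* $V$.

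The *view* $\partial_BG$ consists of the events at or below an event involving a member of $B$. It is the union of the views $\partial_bG$ for $b\in B$. The set $\mathsf{see}_B(G)$ consists of $B$ and the agents occurring in $\partial_BG$, and

$$\partial_B(G.U)=\partial_{\mathsf{see}_B(U)}(G).\partial_B(U).\tag{1}$$

**Lemma 1.** *$G\approx_BH$ iff $H\equiv\partial_B(G).U$ for some $B$-free $U$. Truth is invariant under $\equiv$.*

*Proof.* Name an event by its group and the number of earlier occurrences of that group. Two histories are $\equiv$-equivalent iff they have the same events and causal order. Hence $\partial_BG\equiv\partial_BH$ iff $\partial_bG\equiv\partial_bH$ for all $b\in B$. So the relations "$\partial_aG\equiv\partial_aH$" satisfy the two closure conditions, and they contain $\approx_a$.

Conversely, let $\partial_aG\equiv\partial_aH$, and use induction on $|G|+|H|$. A last group not containing $a$ can be deleted. If there is none, either both histories are empty, or they are $G'.C$ and $H'.C$ with $a\in C$ and $\partial_CG'\equiv\partial_CH'$. The induction hypothesis then gives $G\approx_aH$.

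Thus $G\approx_BH$ iff $\partial_BG\equiv\partial_BH$, which gives the first claim. The second follows by induction on formulas, as equivalent histories have equivalent views. ∎

The next proposition serves only for upper bounds. Like the decidability proofs in [8], it divides the histories into finitely many classes for each formula.

**Proposition 2.** *Given a finite $A$ and $\varphi\in\mathcal L_{DR}$, one can decide whether $\varphi$ is valid, and whether it is true at a given world of a finite model.*

*Proof.* We compute finitely many $\alpha\in\mathcal L_D$ and a partition of the histories into regular languages $L_\alpha$. For $G\in L_\alpha$ we shall have $M,w,G\models\varphi$ iff $\alpha$ holds at $w$ in ordinary Kripke semantics.

Atoms and Booleans are immediate, and $R_B$ is handled by right quotients. For $D_B\psi$, let $(L_\beta)$ be the partition for $\psi$, and assign to $G$ the formula

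$$D_{\mathsf{see}_B(G)}\bigwedge\{\beta\mid\partial_B(G).U\in L_\beta\text{ for some $B$-free }U\}.$$

This is correct by Lemma 1. A finite transducer reading from right to left computes $\partial_BG$ and $\mathsf{see}_B(G)$, so the new classes are effectively regular.

Finally, ordinary $\mathcal L_D$ is decidable [12]. (To remove $D_\emptyset$, add one new agent to every group.) ∎

From now on we identify $\equiv$-equivalent histories.

## 3 Rumours, marks and tokens

**Rumours.** Fix an atom $q$ and distinct agents $o,a_1,a_2$. A world $w$ is a *rumour world* if, for all $v\sim_ow$ and all groups $X$, the atom $q$ holds throughout the $\sim_X$-class of $v$ iff $o\in X$. A *rumour model* has a $q$-world, and all its $q$-worlds are rumour worlds. There are two main examples.

- The *two-world model* has a $q$-world and a $\neg q$-world, which only $o$ can distinguish. Other atoms are false.
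- The *gossip model* has worlds $\{0,1\}^A$. Each agent sees its own bit, each bit is an atom, and $q$ is the bit of $o$.

A group $X$ is *informed* in $H$ if $o\in\mathsf{see}_X(H)$. Put

$$\rho:=K_oq\wedge K_o\neg K_{a_1}q,\qquad\Box_X\varphi:=D_Xq\wedge D_X\varphi,\qquad\Diamond_X\varphi:=D_Xq\wedge\neg D_X\neg\varphi.$$

A formula is *historical* if it is built from $\top$ with Booleans, $\Box_X$ and $\Diamond_X$.

**Lemma 3.** *(a) $\rho$ is true at $w$ iff $w$ is a rumour world.*

*(b) Given $H$, a historical formula has the same truth value at all rumour worlds of all models. We write $H\models\varphi$. Moreover, $H\models\Box_X\varphi$ iff $X$ is informed in $H$ and $\partial_X(H).U\models\varphi$ for all $X$-free $U$. The same holds for $\Diamond_X$ with "some" in place of "all".*

*Proof.* (a) For $o$-free $U$, the sets $\mathsf{see}_{a_1}(U)$ are exactly the groups containing $a_1$ but not $o$.

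(b) At a rumour world, $D_Xq$ says that $X$ is informed. An informed group considers only $\sim_o$-related worlds possible, and these are rumour worlds. Use induction and Lemma 1. ∎

**Marks.** Each reduction fixes a finite set $N$ of *named* agents, containing $o$ and an agent $y$, but neither $a_1$ nor $a_2$. Different names denote different agents.

For $s\in N\setminus\{o\}$, a group $X$ *carries* the *mark* $s$ in $H$ if $s$ is informed in $\partial_XH$. This is expressed by

$$X\triangleright s:=\Box_X\Box_s\top,$$

an instance of the correspondence between nested knowledge and causal chains [6]. We write $X\not\triangleright s$ for its negation.

An event carries $s$ if $s$ is informed in its downward closure. Marks increase along the causal order. An agent has the marks of its last event, and a group has those of its members. Agent $s$ carries $s$ as soon as it is informed, and uninformed agents have no marks. By (1), if $s$ is informed in $G$, then

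$$X\text{ carries }s\text{ in }G.U\quad\text{iff}\quad\text{some member of }\mathsf{see}_X(U)\text{ carries }s\text{ in }G.\tag{2}$$

An agent outside $N$ without marks is *blank*. A history is *initial* if some agent outside $N$ is informed in it, but no agent of $N\setminus\{o\}$ is. For historical $\psi$ define

$$\mathsf{start}(\psi):=\rho\wedge K_{a_1}\Big(\big(\Diamond_o\Box_{a_2}\top\wedge\bigwedge_{s\in N\setminus\{o\}}o\not\triangleright s\big)\to\Diamond_o\psi\Big).$$

**Lemma 4.** *If $\mathsf{start}(\psi)$ is satisfiable, some history satisfies $\psi$. If for every initial $G$ there is an $o$-free $U$ with $G.U\models\psi$, then $\mathsf{start}(\psi)$ is true at the $q$-worlds of every rumour model.*

*Proof.* For the first claim, $\rho$ gives a rumour world, and the history consisting of the call $oa_2$ is $a_1$-free and satisfies the antecedent. For the second, suppose the antecedent holds at $(v,H)$. Then $v$ is a $q$-world, hence a rumour world, and $\partial_oH$ is initial. ∎

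**Tokens.** A *signature* has sorts $1,\dots,k$ and finitely many predicates. Each predicate $P$ has a non-empty set $\mathrm{ar}(P)$ of sorts, and a structure interprets it as a set of tuples $(b_i)_{i\in\mathrm{ar}(P)}$. For each sort $i$ we name an agent $s_i$, its *sort mark*. For each predicate $P$ we name two agents $P^+$ and $P^-$.

A *$P$-token* of a history is an agent that carries $P^+$ but not $P^-$. So $u$ is a $P$-token iff some event of $u$ carries $P^+$ and no event of $u$ carries both marks. A token can be detected because it might call $y$:

$$\mathsf{tok}(X,P):=\Diamond_X(y\triangleright P^+\wedge y\not\triangleright P^-)\qquad(y\notin X).$$

**Lemma 5.**

*(a) Downward closed subsets of a history that contain the same events carrying $P^+$ have the same $P$-tokens.*

*(b) If $P^+$ is informed in $V$ and no $P$-token of $V$ occurs in $U$, then $V.U$ and $V$ have the same $P$-tokens. In particular, if $V$ has none, no extension has any.*

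*(c) Let $P^+$ be informed in $G$, and let $G$ have no $P$-token. Let $Y\subseteq\mathsf{see}_X(U)$ contain all members of $\mathsf{see}_X(U)$ that carry $P^+$ in $G$. Then $\partial_X(G.U)$ and $\partial_YG$ have the same $P$-tokens.*

*(d) Let $X$ carry $P^+$ in $H$. If $H\models\mathsf{tok}(X,P)$, then $\partial_XH$ has a $P$-token. The converse holds if $X$ does not carry $y$ and no member of $X$ is a $P$-token of $H$.*

*Proof.* (a) is immediate.

(b) Add one event at a time. If its participants carry $P^+$ afterwards, one of them did so before. That one was not a token, so they all carry $P^-$.

(c) Put $Z=\mathsf{see}_X(U)$. If $Z$ does not carry $P^+$ in $G$, neither view has a token, by (2). Otherwise (1) and (b) reduce $\partial_X(G.U)$ to $\partial_ZG$, and (a) reduces this to $\partial_YG$.

(d) The first claim follows from (b). For the converse, extend $\partial_XH$ by a call between a token and $y$. ∎

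**Storing a structure.** We say that an informed agent $u$ *writes to* $u'$ when $u$ calls a new blank agent, a *courier*, who then calls $u'$. This gives $u'$ the view of $u$ without changing the marks of $u$.

Let $\mathfrak B$ be a finite structure with non-empty sorts. Let $G$ be a history in which $P^+$ and $P^-$ are uninformed for all predicates $P$ of $\mathfrak B$. Suppose we are given an informed blank agent $e$ and, for each element $b$, a group $Y(b)$ of informed agents other than $e$. Extend $G$ as follows. All further unnamed agents used are distinct and blank in $G$.

1. For each $P$, agent $e$ writes to $P^-$, and writes to $P^+$ through a courier $z_P$. For each tuple $\bar b\in P$, agent $P^+$ calls an agent $z_{P,\bar b}$.
2. For each $P$, agent $P^-$ writes to every $z_{P,\bar b}$ and to $P^+$. Then $P^+$ calls $z_P$.
3. For each element $b$, of sort $i$ say, take an agent $\hat b$, its *representative*. First the members of $Y(b)$ write to $\hat b$. Then, for each $P$ with $i\in\mathrm{ar}(P)$, agent $P^+$ writes to $\hat b$, and so does each $z_{P,\bar b}$ with $b_i\neq b$. Finally $\hat b$ calls an agent $\check b$, its *twin*.

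For a set $I$ of elements, let $W_I$ be the view of $\{\hat b\mid b\in I\}$ in the resulting history. We write $W_b$ for $W_{\{b\}}$.

**Lemma 6.** *The resulting history has no $P$-tokens. Agent $\hat b$ carries $P^+$ iff the sort of $b$ is in $\mathrm{ar}(P)$. If $I$ contains such an element, the $P$-tokens of $W_I$ are exactly the $z_{P,\bar b}$ such that, for each $i\in\mathrm{ar}(P)$, every element of $I$ of sort $i$ equals $b_i$.*

*Proof.* The only events that carry $P^+$ without $P^-$ are the calls of $P^+$ in step 1, and all their participants acquire $P^-$ in step 2. This gives the first claim. The second is clear from step 3.

The view $W_I$ contains all calls of $P^+$ in steps 1 and 2. So only the $z_{P,\bar b}$ can be tokens of $W_I$, and $z_{P,\bar b}$ is one iff $W_I$ omits its call in step 2. That call is seen by exactly the representatives to which $z_{P,\bar b}$ writes. ∎

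## 4 An unknown finite number of agents

A *tile set* $T$ is a finite set with a horizontal and a vertical compatibility relation. It is *periodic* if it tiles some torus $\mathbb Z_m\times\mathbb Z_n$. Periodicity is $\Sigma^0_1$-complete [13, 16].

We use column sorts $1,2$ and row sorts $3,4$. The *partner* $i'$ of sort $i$ is the other sort of the same kind. The predicates are:

- $E_i$, with arity $\{i\}$;
- $S_i$, with arity $\{i,i'\}$, saying that the element of sort $i'$ succeeds that of sort $i$;
- $T_{ijd}$, with arity $\{i,j\}$, for each column sort $i$, row sort $j$ and tile $d$.

We also name agents $x,c,g$, *locks* $\ell_1,\dots,\ell_4$, and *relays* $r_1,\dots,r_6$. Let $\chi_i(u)$ say that $u$ carries $P^+$ and $P^-$ whenever $i\in\mathrm{ar}(P)$. Let $\gamma$ be the historical formula that says, for all sorts $i$:

- (G1) $x$, $y$, $g$ and the relays are uninformed.
- (G2) $s_i$ and $\ell_i$ are informed and carry no $s_j$ with $j\neq i$. Agent $s_i$ carries no lock, and no $P^+$ with $i\notin\mathrm{ar}(P)$.
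- (G3) $\chi_i(s_i)\wedge\Box_{s_i}(x\triangleright s_i\to\chi_i(x))$.
- (G4) $\neg\mathsf{tok}(s_i,E_i)\wedge\Diamond_{s_i}(x\triangleright s_i\wedge\mathsf{tok}(x,E_i))$.

For a column sort $i$ and a row sort $j$, let $\mathsf{block}_{ij}$ be the Boolean combination of formulas $\mathsf{tok}(x,T_{lmd})$ saying two things. For each of the four pairs $(l,m)$, exactly one tile $d$ passes this test. The four tiles are compatible when $i$ is placed left of $i'$ and $j$ below $j'$. Now define

$$
\begin{aligned}
\mathsf{tile}&:=\bigwedge_{i\le2<j}\Big(\big(\textstyle\bigwedge_lx\triangleright s_l\wedge x\not\triangleright y\wedge\mathsf{tok}(x,S_i)\wedge\mathsf{tok}(x,S_j)\big)\to\mathsf{block}_{ij}\Big),\\
\mathsf{next}_i&:=\big(x\triangleright s_i\wedge\textstyle\bigwedge_{j\ne i}x\not\triangleright s_j\wedge x\not\triangleright y\wedge\mathsf{tok}(x,E_i)\wedge s_{i'}\not\triangleright\ell_{i'}\big)\\
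&\qquad\to\Diamond_{s_{i'}}\big(x\triangleright s_{i'}\wedge\mathsf{tok}(x,S_i)\wedge\mathsf{tok}(x,E_{i'})\big),\\
\psi_T&:=\gamma\wedge\Box_c\Big(\textstyle\bigwedge_lg\triangleright s_l\to\big(\Box_g\mathsf{tile}\wedge\bigwedge_i(g\triangleright\ell_{i'}\to\Box_g\mathsf{next}_i)\big)\Big).
\end{aligned}
$$

Agent $x$ selects elements by calling their representatives. The difficulty is that a universal modality also ranges over histories in which representatives talk to each other and become useless. The locks prevent this. Once $g$ has seen the lock of sort $i'$, any such interference with that sort comes causally after the lock, and $\Diamond_{s_{i'}}$ undoes it.

**Lemma 7.** *If some history satisfies $\psi_T$, then $T$ is periodic.*

*Proof.* Let $H\models\psi_T$ and $O_i=\partial_{s_i}H$. Consider an agent $u\neq s_i$ that carries $s_i$ in $O_i$, and put $V_u=\partial_uO_i$.

Letting $u$ call $x$ in (G3) shows that in $O_i$ it carries $P^+$ and $P^-$ whenever $i\in\mathrm{ar}(P)$. By (G2) it carries no other $P^+$, so it is not a token there. By (G1) and (G2), it is not $x$, $y$, $g$, a relay, a lock or any $s_j$. Every later event of $u$ in $H$ carries $s_i$, so it lies in neither $O_j$ nor $\partial_{\ell_j}H$ for $j\neq i$.

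Call $u$ an *element of sort $i$* if $V_u$ has an $E_i$-token. There are finitely many elements. For elements $u,v$ of the two sorts of a binary predicate $P$, let $P(u,v)$ mean that $V_u\cup V_v$ has a $P$-token.

*Each sort has an element.* By (G4), in some extension of $O_i$ by $s_i$-free events, $x$ carries $s_i$ and passes the test for $E_i$. By (2), its view extends some $V_u$ as above. By Lemma 5(d) and (b), $u$ is an element.

*Each element has a successor.* Let $u$ have sort $i$. Extend $H$ by letting the four $s_l$ and $\ell_{i'}$ write to $g$, with $r_1,\dots,r_5$ acting as couriers. This does not involve $c$. Let $Q$ be the resulting view of $g$. Then $\mathsf{next}_i$ holds in every extension of $Q$ by $g$-free events.

In $Q$ the view of $u$ is $V_u$, by the observations above. Extend $Q$ by letting $u$ call $x$, and $x$ write to $s_{i'}$ through $r_6$. The antecedent of $\mathsf{next}_i$ now holds, by (G1), (G2) and Lemma 5. Let $Q'$ be the present view of $s_{i'}$. We obtain an $s_{i'}$-free $U$ such that, in $Q'.U$, agent $x$ carries $s_{i'}$ and passes the tests for $S_i$ and $E_{i'}$.

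By (2), some $u'\in\mathsf{see}_x(U)$ carries $s_{i'}$ in $Q'$, and $u'\neq s_{i'}$. Its last event in $Q'$ either lies in $O_{i'}$ or is one of the two new calls of $s_{i'}$. In the second case the view of $x$ would extend $O_{i'}$. But $O_{i'}$ has no $E_{i'}$-token, by (G1), (G3), (G4) and Lemma 5(d), so the test for $E_{i'}$ would fail. Hence the view of $u'$ in $Q'$ is $V_{u'}$, and the view of $x$ extends $V_u\cup V_{u'}$. By Lemma 5(d) and (b), $u'$ is an element and $S_i(u,u')$.

*Tiles match.* Suppose $S_i(u,u')$ and $S_j(v,v')$, where $i$ is a column sort and $j$ a row sort. Extend $H$ by letting only the four $s_l$ write to $g$ through relays. Pass to the view of $g$, and let $x$ call $u,u',v,v'$.

The view of $x$ consists of $V_u\cup V_{u'}\cup V_v\cup V_{v'}$, events without marks, and these four calls. By Lemma 5(a), (b) and (d), for binary $P$ the formula $\mathsf{tok}(x,P)$ holds iff $P$ holds of the two selected elements with sorts in $\mathrm{ar}(P)$. So $\mathsf{tile}$ yields $\mathsf{block}_{ij}$.

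Thus each column element and each row element together determine a unique tile, and the tiles are compatible along successors. Following successors gives a cycle of columns and a cycle of rows. Their product is a tiled torus. ∎

**Lemma 8.** *If $T$ is periodic, there is an $n$ such that, whenever $A$ has at least $n$ members, for every initial $G$ there is an $o$-free $U$ with $G.U\models\psi_T$.*

*Proof.* Take a tiling of $\mathbb Z_m\times\mathbb Z_m$ with $m\geq4$ even. Let $\mathfrak B$ consist of its columns and rows, divided into sorts by parity. Interpret $E_i$ as the whole sort, and $S_i$ and $T_{ijd}$ as intended.

Let $e$ be an informed agent outside $N$. It writes to each $s_i$. Store $\mathfrak B$ by steps 1–3, with $Y(b)=\{s_i\}$ for $b$ of sort $i$.

Call an agent *auxiliary* if it now carries some $s_i$ or some $P^+$, but is neither a representative nor an $s_i$. If it carries $s_i$, assign it to sort $i$. Otherwise it carries exactly one $P^+$, and we assign it to some sort in $\mathrm{ar}(P)$. Continue as follows, for each $i$.

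4. The twins of sort $i$ call $s_i$. Then $s_i$ calls all auxiliary agents of sort $i$, and does so again in a second round.
5. Agent $s_i$ writes to $\ell_i$. Then $\ell_i$ calls the courier just used and all representatives of sort $i$, again in two rounds.
6. Agent $\ell_i$ writes to $c$.

Let $H$ be the result. The number of blank agents used does not depend on $G$, and this determines $n$.

Conditions (G1) and (G2) hold by construction. In $\partial_{s_i}H$, an agent carrying $s_i$ is either a representative $\hat b$ with view $W_b$, or has seen $W_b$ for all $b$ of sort $i$. This gives (G3). Each sort has at least two elements, so Lemmas 5 and 6 give the first half of (G4). For the second half, let $x$ call a representative.

Now let $H'$ be reached from $H$ by $\Box_c$ and then $\Box_g$, where $g$ carries all $s_l$. Agent $c$ has seen all of steps 4–6. Because of the second rounds, every agent that carries $s_i$ in $\partial_cH$ has seen the first round of $s_i$. By (2), $H'$ therefore extends the downward closure $F$ of the first rounds of step 4. Likewise, if $g$ carries $\ell_i$, then $H'$ contains the first round of $\ell_i$.

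The history $F$ has no tokens. In $F$, an agent carrying some $s_i$ or some $P^+$ is of one of two kinds. Either it is a representative $\hat b$ with view $W_b$, or it is *heavy of sort $i$* for some $i$, meaning that it has seen $W_b$ for all $b$ of sort $i$.

Write $H'=F.U$ and $I=\{b\mid\hat b\in\mathsf{see}_x(U)\}$. By (2) and Lemmas 5 and 6:

- If $\mathsf{see}_x(U)$ contains a heavy agent of sort $i$, then $x$ carries $s_i$ and fails the test for every $P$ with $i\in\mathrm{ar}(P)$.
- If it contains no heavy agent, then $x$ carries $s_i$ iff $I$ meets sort $i$, and $\partial_xH'$ has the same tokens as $W_I$.

Suppose the antecedent for $i,j$ in $\mathsf{tile}$ holds at $H'$. The arities of $S_i$ and $S_j$ cover all sorts, so the second case applies. By Lemma 6, $I$ consists of two consecutive columns and two consecutive rows, beginning with sorts $i$ and $j$. The tile tests report their actual tiles, so $\mathsf{block}_{ij}$ holds.

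Suppose $g$ carries $\ell_{i'}$ and the antecedent of $\mathsf{next}_i$ holds at $H'$. Again the second case applies, and $I=\{b\}$ with $b$ of sort $i$. Let $b'$ be the successor of $b$, and let $Q'=\partial_{s_{i'}}H'$.

The history $Q'$ contains $W_{b'}$. The next event of $\hat b'$ in $H'$ is a call with $\ell_{i'}$, and $Q'$ omits it because $s_{i'}$ does not carry $\ell_{i'}$. So the view of $\hat b'$ in $Q'$ is exactly $W_{b'}$. Extend $Q'$ by the call $x\hat b'$.

The agents $z_{S_i,(b,b')}$ and $z_{E_{i'},b'}$ are tokens of $W_{b'}$. Their calls in step 2 are also absent from $\partial_xH'$: the first agent is a token of that view, and $x$ does not carry $E_{i'}^+$ in $H'$. So both are tokens of the new view of $x$. Agent $x$ now carries $s_{i'}$, $S_i^-$ and $E_{i'}^-$, but not $y$. Lemma 5(d) gives the consequent of $\mathsf{next}_i$. ∎

Put $\varphi_T=\mathsf{start}(\psi_T)$. This formula is computable from $T$, belongs to $\mathcal L_K$, contains only the atom $q$, and has modal depth eight. Lemmas 4, 7 and 8 give:

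**Theorem 9.** *If $T$ is periodic, then for all sufficiently large $A$, including $\mathbb N$, the formula $\varphi_T$ is true at the $q$-worlds of every rumour model. If $T$ is not periodic, then $\varphi_T$ is unsatisfiable for every $A$.*

**Theorem 10.** *The following sets of $\mathcal L_{DR}$-formulas are $\Pi^0_1$-complete:*

*(a) the formulas valid for every finite $A$;*

*(b) the formulas true at the $q$-world of the two-world model for every finite $A$ containing $o$;*

*(c) the formulas true at the $q$-worlds of the gossip model for every finite $A$ containing $o$.*

*Hardness holds for $\mathcal L_K$-formulas with one atom and modal depth eight. Hence none of these sets is recursively axiomatizable. None has a computable cutoff, that is, a computable $f$ such that it suffices to check the sets $A$ with at most $f(\varphi)$ members.*

*Proof.* The sets are $\Pi^0_1$ by Proposition 2. By Theorem 9, $\neg\varphi_T$ belongs to each of them iff $T$ is not periodic. A computable cutoff would make the set decidable, again by Proposition 2. ∎

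The same reduction shows that the $\mathcal L_K$-formulas valid for all *sufficiently large* finite $A$ are not recursively enumerable either.

## 5 Infinitely many agents

Let $A=\mathbb N$. Distributed knowledge can hold several views fixed at once. We use this to evaluate arbitrary first-order sentences in a stored structure, and then to quantify over stored structures.

**Sealed histories.** Fix $k\geq4$ sorts, named *pointers* $x_1,\dots,x_k$, a named agent $c_0$, and finitely many *stages*. Stage $j$ has a named agent $c_j$ and its own signature $\Sigma_j$ over these sorts. The *agents of stage $j$* are $c_j$ and the $P^\pm$ for $P\in\Sigma_j$. Each $\Sigma_j$ includes unary predicates $E^j_i$, always interpreted as the whole sort $i$.

For a set $J$ of stages, put $\Sigma_J=\bigcup_{j\in J}\Sigma_j$ and $C_J=\{o,c_0\}\cup\{c_j\mid j\in J\}$. A history $G$ is *$J$-sealed* if $G=\partial_{C_J}G$ and:

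- (S1) All $s_i$, and all $P^+$ with $P\in\Sigma_J$, are informed. Every agent that carries such a $P^+$ also carries $P^-$ and a sort mark.
- (S2) The pointers, $y$, and the agents of stages outside $J$ are uninformed.
- (S3) Outside $C_J$ there is an informed blank agent $e$, and for each $i$ an agent $e_i$ whose only mark is $s_i$. We call these *sources*.

There is a historical formula $\mathsf{seal}_J$ that holds at $H$ iff $\partial_{C_J}H$ is $J$-sealed. Whether a named agent $s\neq o$ is informed in this view is expressed by $C_J\triangleright s$. The rest of (S1) is expressed by asserting it under $\Box_{C_J}$ for $y$ and the members of $C_J$. Each part of (S3) is expressed by asserting under $\Diamond_{C_J}$ that the marks of $y$ are exactly $\{y\}$, respectively $\{y,s_i\}$. These formulas are correct by (1) and (2), and because any informed agent outside $C_J$ can call $y$.

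Let $G$ be $J$-sealed. An *$i$-agent* of $G$ is an agent outside $C_J$ whose only sort mark is $s_i$. A group is *$i$-proper* in a history if

- its only sort mark is $s_i$;
- it carries $P^+$ for all $P\in\Sigma_J$ with $i\in\mathrm{ar}(P)$;
- its view has an $E^j_i$-token for each $j\in J$.

Define a finite $\Sigma_J$-structure $\mathfrak A_J(G)$, possibly with empty sorts. Its elements of sort $i$ are the groups of $i$-agents that are $i$-proper in $G$. A predicate $P$ holds of $(Y_i)_{i\in\mathrm{ar}(P)}$ iff $\partial_{\bigcup_iY_i}G$ has a $P$-token. We write $\mathfrak A_J(H)$ for $\mathfrak A_J(\partial_{C_J}H)$.

**Lemma 11.** *Let $G$ be $J$-sealed and $U$ be $C_J$-free. For a group $X$ disjoint from $C_J$ and $i$-proper in $G.U$, let $\pi(X)$ be the set of $i$-agents of $G$ in $\mathsf{see}_X(U)$. Then $\pi(X)$ is an element of $\mathfrak A_J(G)$. For $P\in\Sigma_J$ and such groups $X_i$, $i\in\mathrm{ar}(P)$, the view of $\bigcup_iX_i$ in $G.U$ has a $P$-token iff $P$ holds of the $\pi(X_i)$.*

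*Proof.* The members of $\mathsf{see}_X(U)$ lie outside $C_J$ and carry no sort mark other than $s_i$ in $G$. By (S1), those that carry some $P^+$ are $i$-agents. Apply (2) and Lemma 5(c). ∎

**Evaluating sentences.** Consider first-order formulas over $\Sigma_J$ without equality and with one variable $v_i$ for each sort. Let $\mathsf{el}_i$ say that $x_i$ is $i$-proper and carries neither $y$ nor another pointer. In extensions of a sealed history, Lemma 5(b) and (d) allow this to be expressed with marks and tests. Let $(\cdot)^*$ commute with the Booleans, and put

$$
\begin{aligned}
P^*&:=\mathsf{tok}(\{x_i\mid i\in\mathrm{ar}(P)\},P),\\
(\exists v_i\,\sigma)^*&:=\Diamond_{C_J\cup\{x_l\mid l\neq i\}}(\mathsf{el}_i\wedge\sigma^*),\\
\mathsf{val}_J(\sigma)&:=\mathsf{seal}_J\wedge\Diamond_{C_J}(\textstyle\bigwedge_i\mathsf{el}_i\wedge\sigma^*).
\end{aligned}
$$

**Lemma 12.** *For a sentence $\sigma$, we have $H\models\mathsf{val}_J(\sigma)$ iff $\partial_{C_J}H$ is $J$-sealed and $\mathfrak A_J(H)$ has non-empty sorts and satisfies $\sigma$.*

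*Proof.* Let $G$ be $J$-sealed, and let $G.U$, with $U$ being $C_J$-free, satisfy all $\mathsf{el}_i$. We show by induction on formulas that $G.U\models\sigma^*$ iff $\mathfrak A_J(G)$ satisfies $\sigma$ under the assignment $v_i\mapsto\pi(x_i)$. Atoms are handled by Lemmas 11 and 5(d).

For $\exists v_i$, let $X$ be the set of the other pointers and $U'=\partial_XU$. The modality ranges over the histories $G.U'.U''$ with $U''$ free of $C_J\cup X$. In all of them the other pointers keep their views and values. By Lemma 11, $x_i$ has a value whenever $\mathsf{el}_i$ holds. It remains to show that every element $Y$ of sort $i$ can be this value.

No $i$-agent occurs in $U'$, since the other pointers do not carry $s_i$. Agent $x_i$ is uninformed in $G.U'$, since neither $C_J$ nor $X$ carries it. Let $U''$ consist of calls from $x_i$ to the members of $Y$. Then $\mathsf{see}_{x_i}(U'.U'')$ consists of $Y$ and agents uninformed in $G$. The marks of $x_i$ are its own name and the marks of $Y$ in $G$. By (S2) and Lemma 5(c), $\mathsf{el}_i$ holds and $\pi(x_i)=Y$.

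Starting from $G$, the same calls give all pointers initial values, provided that no sort is empty. ∎

A *strong homomorphism* is a sort-preserving map that preserves and reflects all predicates. Surjective ones preserve and reflect all sentences without equality.

**Lemma 13.** *Let $G$ be $J$-sealed and $J'=J\cup\{j\}$ with $j\notin J$.*

*(a) If $H\approx_{C_J}G$ and $H\models\mathsf{seal}_{J'}$, the $\Sigma_J$-reduct of $\mathfrak A_{J'}(H)$ has a strong homomorphism to $\mathfrak A_J(G)$.*

*(b) Let $\mathfrak B$ be a finite $\Sigma_{J'}$-structure with non-empty sorts whose $\Sigma_J$-reduct has a strong homomorphism $h$ to $\mathfrak A_J(G)$. Then there is a $J'$-sealed $H\approx_{C_J}G$ such that $\mathfrak A_{J'}(H)$ has a strong homomorphism onto $\mathfrak B$.*

*Proof.* (a) The history $\partial_{C_{J'}}H$ extends $G$ by $C_J$-free events. Take the map $\pi$ of Lemma 11.

(b) Store the $\Sigma_j$-reduct of $\mathfrak B$ by steps 1–3, with the source $e$ and $Y(b)=h(b)$. Let all twins call $c_j$. Then let $c_j$ call every agent outside $C_{J'}$ that carries some $P^+$, except the new representatives. Let $H$ be the result.

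Every new event lies in the view of $c_j$. No tokens remain, and the sources keep their marks. The agents called by $c_j$ acquire all sort marks. So $H$ is $J'$-sealed, and its $i$-agents are the new representatives of sort $i$ and some agents carrying no $P^+$.

By Lemmas 5(a) and 6, applied to $E^j_i$, each element of $\mathfrak A_{J'}(H)$ contains exactly one representative $\hat b$. Map it to $b$. The predicates of $\Sigma_j$ are preserved and reflected by Lemma 6. So are those of $\Sigma_J$, by Lemma 5(c): among the agents that $\hat b$ has heard from since $G$, only the members of $h(b)$ carry a sort mark in $G$. These facts also show that each $\{\hat b\}$ is an element. ∎

**From one sort to many.** To use ordinary first-order logic we give each variable its own copy of the domain, a device familiar from diagonal-free cylindric algebras [17].

Take a relational vocabulary of arity at most three, with a symbol $\doteq$ for equality. For each symbol $R$ and each tuple $\bar\imath$ of distinct sorts of the appropriate length, introduce a predicate $R_{\bar\imath}$. A many-sorted structure *presents* an ordinary structure $\mathfrak N$ if each sort maps onto the domain of $\mathfrak N$ so that each $R_{\bar\imath}$ is the inverse image of $R$.

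**Lemma 14.** *Let $\sigma$ be an ordinary sentence in the variables $v_1,\dots,v_k$ in which no atom repeats a variable. One can compute a sentence $\sigma^\circ$ that holds in a structure with non-empty sorts iff that structure presents a model of $\sigma$.*

*Proof.* Read $v_i$ as having sort $i$. Conjoin to $\sigma$ the universal closures of the following, for $i\neq l$:

- $\exists v_l\,(v_i\doteq v_l)$;
- $v_i\doteq v_l\to v_l\doteq v_i$;
- $v_i\doteq v_l\to(\alpha\leftrightarrow\alpha[v_l/v_i])$, for each atom $\alpha$ of the vocabulary not containing $v_l$.

These hold in every presentation. Conversely, they make $\doteq$ transitive across three distinct sorts. Put $a\simeq b$ if $a\doteq b$, or if $a,b$ have the same sort and $a\doteq c\doteq b$ for some $c$. In the latter case such a $c$ exists in every other sort. Every atom omits a sort, so $a$ and $b$ are then interchangeable in all atoms.

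It follows that $\simeq$ is an equivalence relation whose classes meet every sort. Take two choices of representatives, with distinct sorts, for a tuple of at most three classes. Using a spare sort, we can pass from one to the other by changing one representative at a time, and each change preserves atoms. So the quotient by $\simeq$ is well defined and is presented by the structure. It satisfies $\sigma$ by induction on formulas. ∎

Repeated variables in atoms can be removed using $\doteq$ and extra variables. We always take $k$ large enough.

**Numbers.** At a *number stage* the vocabulary is that of a linear order with equality, successor, and predicates for its first and last element. A structure *stores $n$ at stage $j$* if its $\Sigma_j$-reduct presents the order $0<\dots<n$.

In that case $n$ is the length of every successor path, alternating between sorts 1 and 2, from a first to a last element, and such a path exists. Hence two structures that both store a number at stage $j$, and are related by a strong homomorphism of their $\Sigma_j$-reducts, store the same number.

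For a set $J$ of number stages, Lemmas 12 and 14 give a historical formula $\mathsf{num}_J$. It says that the view of $C_J$ is $J$-sealed and that its structure stores a number at each $j\in J$. We take $\mathsf{num}_\emptyset=\mathsf{seal}_\emptyset$.

**Lemma 15.** *Let $H\models\mathsf{num}_J$, and let $\mathfrak A_J(H)$ store $\bar n=(n_j)_{j\in J}$.*

*(a) Let $J'$ be $J$ with one further number stage. As $H'$ ranges over the histories with $H'\approx_{C_J}H$ and $H'\models\mathsf{num}_{J'}$, the structures $\mathfrak A_{J'}(H')$ store exactly the tuples $(\bar n,n)$ with $n\in\mathbb N$.*

*(b) From a recursively enumerable $\Delta\subseteq\mathbb N^J$ one can compute a lower bound on $k$, a further stage $*$, and a historical formula $\mathsf{test}_\Delta$, all independent of $H$, such that $H\models\mathsf{test}_\Delta$ iff $\bar n\in\Delta$.*

*Proof.* (a) The old numbers are preserved by Lemma 13(a). To add $n$, apply Lemma 13(b) to the sortwise product of $\mathfrak A_J(H)$ with a presentation of $0<\dots<n$. Each predicate is read on its own coordinate, and $h$ is the projection.

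(b) By Matiyasevich's theorem [19], $\Delta$ has an existential definition $\delta$ in arithmetic, which we write using the graphs of addition and multiplication. Stage $*$ has the relational vocabulary of arithmetic, with unary symbols $Z_j$ for $j\in J$. It also has predicates $\Lambda^j_1,\Lambda^j_2$ of arities $\{1\},\{2\}$. Let $\sigma$ say the following.

- The structure stores a number at each $j\in J$.
- At stage $*$ it presents an initial segment of arithmetic, in which every tuple from $\prod_jZ_j$ satisfies $\delta$. Among finite structures, initial segments are axiomatized by the order axioms and the recursion equations.
- For each $j\in J$, some member of $\Lambda^j_1$ is first at both stages $j$ and $*$.
- For $j\in J$ and $\{i,l\}=\{1,2\}$, each member of $\Lambda^j_i$ that is not last at stage $j$ has a member of $\Lambda^j_l$ as successor at both stages. Each one that is last at stage $j$ lies in $Z_j$.

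Put $\mathsf{test}_\Delta=\Diamond_{C_J}\mathsf{val}_{J\cup\{*\}}(\sigma)$. If it holds, the new structure stores $\bar n$, by Lemma 13(a). Following the path through $\Lambda^j_1$ and $\Lambda^j_2$ shows that $n_j\in Z_j$. Hence $\bar n\in\Delta$.

Conversely, let $\bar n\in\Delta$. Take the product of $\mathfrak A_J(H)$ with a presentation of a sufficiently long initial segment in which $Z_j=\{n_j\}$. Let $\Lambda^j_i$ consist of the elements whose positions at stages $j$ and $*$ agree. Now apply Lemma 13(b). ∎

**Theorem 16.** *Let $A=\mathbb N$. The set of $\mathcal L_D$-formulas true at the $q$-world of the two-world model is many-one equivalent to the first-order theory of $(\mathbb N,+,\times)$. The lower bound holds at the $q$-worlds of every rumour model.*

*Proof.* In the two-world model, pairs of a world and a history are finite objects, and the accessibility relations are uniformly decidable. This gives the reduction to arithmetic.

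Conversely, write an arithmetical sentence $\theta$ as $\mathsf Q_1n_1\dots\mathsf Q_mn_m\,\Delta(\bar n)$, with $\Delta$ decidable. Use number stages $1,\dots,m$, and write $[j]=\{1,\dots,j\}$. Put $\psi_m=\mathsf{test}_\Delta$ and

$$
\psi_{j-1}=\begin{cases}\Diamond_{C_{[j-1]}}(\mathsf{num}_{[j]}\wedge\psi_j)&\text{if }\mathsf Q_j=\exists,\\ \Box_{C_{[j-1]}}(\mathsf{num}_{[j]}\to\psi_j)&\text{if }\mathsf Q_j=\forall.\end{cases}
$$

Suppose $H\models\mathsf{num}_{[j]}$, with stored numbers $n_1,\dots,n_j$. By Lemma 15 and downward induction, $H\models\psi_j$ iff $\mathsf Q_{j+1}n_{j+1}\dots\mathsf Q_mn_m\,\Delta(\bar n)$. So a history satisfying $\mathsf{seal}_\emptyset$ satisfies $\psi_0$ iff $\theta$ is true.

Every initial history has an extension by $o$-free events that satisfies $\mathsf{seal}_\emptyset$: an informed blank agent writes to each $s_i$, and each $s_i$ writes to $c_0$. By Lemma 4, $\mathsf{start}(\mathsf{seal}_\emptyset\wedge\psi_0)$ is true at the $q$-worlds of every rumour model if $\theta$ is true, and is unsatisfiable otherwise. ∎

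Choosing the model adds one quantifier over sets of numbers.

**Theorem 17.** *For $A=\mathbb N$, validity in $\mathcal L_{DR}$ is $\Pi^1_1$-complete.*

*Proof.* There are countably many formulas and histories. Closing a world under witnesses therefore shows that a satisfiable formula has a countable model. The existence of such a model, together with a truth predicate obeying the semantic clauses, is a $\Sigma^1_1$ statement.

For hardness, we reduce the $\Sigma^1_1$-complete question whether a given recursively enumerable relation $\prec$ has an infinite descending sequence [21] to satisfiability.

*The formula.* Use number stages 1 and 2, and stage $*$. For $\{j,l\}=\{1,2\}$, let $\mathsf{step}_{jl}$ be the test for $n_l\prec n_j$. Let $G_0$ be the $\emptyset$-sealed history in which $o$ calls a blank agent, who writes to each $s_i$, who writes to $c_0$.

Below we define formulas $\mathsf{app}_j$, read "the number at stage $j$ is approved", which use additional atoms. With $\nu_j=\mathsf{num}_{\{j\}}\wedge\mathsf{app}_j$, the formula of the reduction is

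$$\rho\wedge R_{G_0}\Big(\Diamond_{C_\emptyset}\nu_1\wedge\Box_{C_\emptyset}\bigwedge_{\{j,l\}=\{1,2\}}\big(\nu_j\to\Diamond_{C_{\{j\}}}(\nu_l\wedge\mathsf{num}_{\{1,2\}}\wedge\mathsf{step}_{jl})\big)\Big),$$

where $R_{G_0}$ is the corresponding sequence of resolution modalities.

*A model yields a descending sequence.* This does not depend on what $\mathsf{app}_j$ says. All worlds reached by the displayed modalities are rumour worlds. Since $C_\emptyset\subseteq C_{\{j\}}$, each witness of the inner diamond is again in the range of $\Box_{C_\emptyset}$. So we obtain an infinite sequence of witnesses, alternately satisfying $\nu_1$ and $\nu_2$. By Lemma 15, their numbers descend in $\prec$.

*A descending sequence yields a model.* Let $\Omega\neq\emptyset$ be the set of numbers at which an infinite descending sequence starts. Give numerical *labels* to some agents outside $N$ and $G_0$, so that each number labels infinitely many agents and infinitely many are unlabelled.

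We shall use finitely many families $\mathcal F$ of groups, each closed under subsets, with an atom $p_{\mathcal F}$ for each. Take a point $w$, and a point $w_{\mathcal F,X}$ for each $X\in\mathcal F$. Make $p_{\mathcal F}$ true exactly at the points $w_{\mathcal F,X}$. Agent $u$ has the class $\{w\}\cup\{w_{\mathcal F,X}\mid u\in X\}$, and its other classes are singletons.

The product of this structure with the two-world model is a rumour model. Call its $q$-world over $w$ *home*, and make an atom $\mathsf{home}$ true only there. At home, $\neg D_B\neg p_{\mathcal F}$ holds after $H$ iff $\mathsf{see}_B(H)\in\mathcal F$. So at home we can express Boolean combinations of subset-closed conditions on $\mathsf{see}$-sets. The resulting formulas mention only the atoms, and do not depend on $\Omega$.

Let $\mathsf{app}_j$ be the conjunction of $\mathsf{home}$ and the following, where $J=\{j\}$.

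- (A1) $\mathsf{see}_{C_J}$ contains none of the agents listed in (S2).
- (A2) The formulas expressing (S3), each with two extra conjuncts under the diamond: $\mathsf{home}$, and that $\mathsf{see}_y$ contains no labelled agent and no agent of any stage.
- (A3) The formula $\mathsf{val}_J(\kappa)$, for the sentence $\kappa$ below, with each $\mathsf{el}_i$ strengthened by: $\mathsf{home}$ holds, $\mathsf{see}_{x_i}$ contains no other pointer, and exactly one label occurs in $\mathsf{see}_{x_i}$.

Let $G=\partial_{C_J}H$ be sealed and satisfy (A1). Then (A3) evaluates $\kappa$ in the structure of pairs $(Y,n)$, where $Y$ is an element of $\mathfrak A_J(G)$ and $\mathsf{see}_Y(G)$ has no label other than $n$. Indeed, a pointer satisfying the strengthened $\mathsf{el}_i$ determines such a pair. Conversely, in the proof of Lemma 12, $x_i$ now does not occur in $G.U'$ at all. It obtains the value $(Y,n)$ by calling the members of $Y$ and a fresh agent labelled $n$.

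The sentence $\kappa$ says that this structure presents a linear order as at a number stage, and that for elements of sorts 1 and 2:

- first elements have label 0, and last elements have a label in $\Omega$;
- $v_1\doteq v_2$ holds iff their labels are equal;
- if $v_2$ succeeds $v_1$, their labels differ by at most one.

Each statement about labels is a subset-closed condition on the $\mathsf{see}$-set of one or two pointers.

Suppose $\nu_j$ holds, with stored number $n$. Forgetting labels is a strong homomorphism to $\mathfrak A_J(G)$, so the order in $\kappa$ is finite and equals $0<\dots<n$. The labels form an injective function of the position that starts at 0 and changes by at most one at each step. This function is the identity, so $n\in\Omega$.

Choose $n'\in\Omega$ with $n'\prec n$. Starting from $G$, store at stage $l$ the structure having a copy of $0<\dots<n'$ in each sort. Use the sources given by (A2), with $Y(b)=\{e_i\}$. Take each $\hat b$ fresh and labelled by the position of $b$, and take all other blank agents fresh and unlabelled. Let the twins call $c_l$. Then let $c_l$ call all other agents that carry a $P^+$ of stage $l$, except the representatives. Call the result $H'$.

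By (A1), the view of $C_{\{l\}}$ in $H'$ consists of $G_0$, the views of the sources in $G$, and the new events. By (A1) and (A2), it does not involve $y$, a pointer, or an agent of stage $j$ or $*$. As in Lemma 13(b), it is $\{l\}$-sealed, its structure stores $n'$, and each element contains exactly one representative. Each representative has seen exactly its own label. The sources have met only fresh unlabelled couriers since $G$. So $\nu_l$ holds at home after $H'$.

The whole of $H'$ is $\{1,2\}$-sealed, and no agent carrying a $P^+$ of stage $j$ took part in the new events. Up to agents carrying no $P^+$, its elements are exactly the unions of an element of $\mathfrak A_J(G)$ with one new representative of the same sort. By Lemma 5(a), the predicates of each stage depend only on the corresponding part. So $H'$ satisfies $\mathsf{num}_{\{1,2\}}$, storing $n$ and $n'$. By Lemma 15(b), it satisfies $\mathsf{step}_{jl}$.

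Finally, the same construction from $G_0$, with any member of $\Omega$, witnesses $\Diamond_{C_\emptyset}\nu_1$. So the formula is true at home. ∎

## 6 Conclusion and further research

Asynchronous resolution is decidable for each fixed finite set of agents. Its agent-independent principles have no recursive axiomatization, even in the basic epistemic language. With infinitely many agents its validities are not arithmetical, so no finitary effective calculus can be complete for them.

Several questions remain. (i) The formulas of Theorem 10 have bounded depth but mention unboundedly many agents. Does hardness persist in $\mathcal L_K$ when the number of mentioned agents is bounded? (ii) What is the largest modal depth with a computable cutoff? (iii) For $A=\mathbb N$, do Theorems 16 and 17 hold in $\mathcal L_K$? (iv) Tokens rely on agents passing on their entire views. Is there a computable cutoff for gossip in which only secrets are exchanged, as in [4]?
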